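# COMPONENT IDENTIFICATION FOR MIXED COMPLEMENTARITY PROBLEMS UNDER A SIGN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Niu and Wang enclose a solution of a mixed complementarity problem and identify one of its components, provided that known slope bounds form an M-matrix. We replace this hypothesis by a sign condition on nested boxes around the solutions of the reduced systems, and show that the boxes need not be known. Under this condition, a primal-dual active set iteration with exact solves reaches the solution from any initial guess within $N+1$ reduced systems, where $N$ is the number of finite bounds. This covers all H-matrices with positive diagonal and all continuous surjective M-functions. From the empty guess, $n+1$ systems suffice for one-sided bounds and $2n$ for two-sided bounds. Both counts are optimal among deterministic methods that are not given slope bounds and must reach the solution by solving reduced systems. When M-matrix slope bounds hold throughout the enclosure, we admit inexact solves and give a guaranteed componentwise error bound for every iterate.

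**Key words:** *complementarity problem, component identification, active set method, validated solution*

**Mathematics Subject Classification:** *90C33, 65G20, 65K15*

## 1 Introduction

Consider a continuous function $F:R^n\to R^n$ and vectors $l<u$, whose components may be infinite. The mixed complementarity problem MCP$(l,u,F)$ asks for a real vector $x^*\in[l,u]$ such that, for every $i$,

$$F_i(x^*)>0\ \Rightarrow\ x_i^*=l_i,\qquad F_i(x^*)<0\ \Rightarrow\ x_i^*=u_i. \tag{1.1}$$

We refer to [7] for its theory and to [2, 6, 20] for computable error bounds. We work in a box $[z]$ that meets $[l,u]$. A box is a product of closed intervals, and $[z]=R^n$ is allowed.

Building on Wang and Fukushima [19] and Wang [18], Niu and Wang [12] identify components of $x^*$ from slope bounds of the following kind.

**Assumption 1.1.** For any two points of $[z]$ that differ only in the $j$-th component, the difference quotient of $F_i$ is at least $\gamma_{ii}$ if $j=i$, and at most $\gamma_{ij}$ in absolute value if $j\ne i$. The matrix $\tilde M$ with diagonal entries $\gamma_{ii}$ and off-diagonal entries $-\gamma_{ij}$ is an M-matrix.

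Let $d=\tilde M^{-1}e$ with $e=(1,\dots,1)^T$. For $\hat x\notin[l,u]$, let $\omega$ be the least number for which $[x]=[\hat x-\omega d,\hat x+\omega d]$ meets $[l,u]$. Theorem 3.3 of [12] states that $[x]$ contains a solution if $\|F(\hat x)\|_\infty\le\omega$ and $[x]\subseteq[z]$. One component of this solution can be read off where the two boxes touch. That component is eliminated, and the theorem is applied again.

The theorem uses only slopes centered at $\hat x$, with an additional upper bound on the diagonal. The constants must, however, be available for each reduced problem, because $d$ determines which component is eliminated. Our aim is to identify all components when these constants are unknown or do not exist.

A *bound* is a pair $(i,b)$ with $b\in\{l_i,u_i\}$ finite and $b\in[z_i]$. Let $N\le2n$ be the number of bounds. A *pattern* $\sigma$ is a set of bounds with distinct indices. These indices are *fixed*, and the others are *free*. Put
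$$X_\sigma=\{x\in[z]:x_i=b\text{ for all }(i,b)\in\sigma\}.$$
The *reduced system* of $\sigma$ is

$$x\in X_\sigma,\qquad F_i(x)=0\quad\text{for all free } i. \tag{1.2}$$

A *gauge centered at* $c$ is a function $g(x)=\max_i g_i(x_i)$, where each $g_i:R\to R$ vanishes at $c_i$ and increases strictly as its argument moves away from $c_i$ in either direction.

**Assumption 1.2** (with tolerance $\epsilon\ge0$). For every pattern $\sigma$, the reduced system has a solution $c$, and there is a gauge $g$ centered at $c$ such that

$$\operatorname{sign}(x_k-c_k)F_k(x)>\epsilon\quad\text{whenever } x\in X_\sigma\text{ and } g_k(x_k)=g(x)>\epsilon. \tag{1.3}$$

The gauge may be nonlinear and may change with the pattern. We study an iteration that uses only comparisons with the bounds and signs of function values, and we prove three results.

- Under Assumption 1.2 with $\epsilon=0$, the iteration finds the solution from any pattern within $N+1$ reduced systems. From the empty pattern it needs at most $2n$ (Theorem 4.3).
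- If Assumption 1.1 holds on the enclosure $[x]$ and the residual errors are at most $\epsilon$, the iterates obey an explicit geometric error bound. From step $N$ on, their error is at most $2\epsilon d$ (Theorem 4.4).
- No deterministic method that sees $F$ only through reduced systems can lower the worst-case counts $n+1$ for one-sided and $2n$ for two-sided problems (Theorem 5.1).

The iteration is a primal-dual active set method [8]. For linear complementarity problems it is the Newton-min method. That method converges for M-matrices [1, 8], in about $n$ steps [10], but it can cycle for P-matrices [3]. Convergence is also known for small perturbations of M-matrices [8], and under quantitative diagonal dominance conditions that extend to certain nonlinear problems [9]. To our knowledge, termination for all H-matrices with positive diagonal has not been published. Among other finite methods, that of Pang and Chandrasekaran [13] treats these matrices with a vector computed from the comparison matrix, and that of Tamir [17] treats one-sided problems with M-functions.

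The argument closest to ours is due to Radons and Rump [14]. They show that Newton's method for $x-A|x|=b$ needs at most $n+1$ steps if, for example, $\|A\|_\infty<1/2$, because it fixes the signs that an elimination method would fix. We use this idea. In their setting each step fixes the next sign, whatever the current guess. In ours it need not, and the new point is that each step which fails to do so excludes a bound permanently. Chen and Xia [5] treat $\|A\|_\infty\le\kappa<1$ with at most $n2^{1+4\kappa/(1-\kappa)^2}$ single sign changes. As they point out, this class does not contain all complementarity problems with M-matrices.

Section 2 collects notation. Section 3 treats enclosure and identification in a single step, and Section 4 analyzes the algorithm. Section 5 contains the lower bounds and two applications.

## 2 Preliminaries and Notations

Inequalities, absolute values and medians of vectors are taken componentwise. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. A matrix $M$ is an H-matrix if its comparison matrix $\langle M\rangle$, with entries $|m_{ii}|$ on the diagonal and $-|m_{ij}|$ elsewhere, is an M-matrix.

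Under Assumption 1.1 we have $d>0$ and $\gamma_{ii}>0$. Put
$$\|x\|_d=\max_i|x_i|/d_i,\qquad D=\operatorname{diag}(\gamma_{ii}),\qquad B=I-D^{-1}\tilde M.$$
Then $B\ge0$ and $(I-B)d=D^{-1}e>0$, so the spectral radius of $B$ is less than one. Changing one component at a time gives, for $x,y\in[z]$ with $x_i\ne y_i$,

$$\operatorname{sign}(x_i-y_i)(F_i(x)-F_i(y))\ \ge\ \gamma_{ii}|x_i-y_i|-\sum_{j\ne i}\gamma_{ij}|x_j-y_j|. \tag{2.1}$$

Since $\tilde Md=e$, it follows that

$$\operatorname{sign}(x_k-y_k)(F_k(x)-F_k(y))\ge\|x-y\|_d\quad\text{if } |x_k-y_k|/d_k=\|x-y\|_d>0. \tag{2.2}$$

A function $F$ is an *M-function* if $F_i$ is nonincreasing in $x_j$ for $j\ne i$, and $F(x)\le F(y)$ implies $x\le y$. We use the following result of Rheinboldt [15]. If $F:R^n\to R^n$ is a continuous surjective M-function, then so is every function obtained by freezing some variables and deleting the corresponding components.

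A point $c$ *violates* $(i,l_i)$ if $c_i<l_i$, and violates $(i,u_i)$ if $c_i>u_i$. An *$\epsilon$-solution* for a pattern $\sigma$ is a pair $(x,f)$ with

$$x\in X_\sigma,\qquad \|f-F(x)\|_\infty\le\epsilon,\qquad f_i=0\ \text{ for all free } i.$$

Thus $\epsilon$ covers both the residual of (1.2) and the error in evaluating the other components of $F$. The *successor* of $(x,f)$ is

$$\sigma^+=\{(i,l_i):x_i\le l_i,\ f_i\ge0\}\ \cup\ \{(i,u_i):x_i\ge u_i,\ f_i\le0\}. \tag{2.3}$$

Because $[z]$ meets $[l,u]$, the relations $x\in[z]$ and $x_i\le l_i$ imply $l_i\in[z_i]$, and likewise for $u_i$. Since also $l<u$, the successor is a pattern.

## 3 Enclosure of Solution

We first determine which boxes are enclosures for every choice of $l$ and $u$. The sufficiency part is the classical argument of Poincaré–Miranda type.

**Theorem 3.1.** *For a bounded box $[x]=[\underline x,\overline x]$ with $\underline x<\overline x$, the following are equivalent.*

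*(a) For all $y\in[x]$ and all $k$, we have $F_k(y)\le0$ if $y_k=\underline x_k$, and $F_k(y)\ge0$ if $y_k=\overline x_k$.*

*(b) For all $l<u$ such that $[l,u]$ meets $[x]$, MCP$(l,u,F)$ has a solution in $[x]$.*

*Proof.* Assume (a). By Brouwer's theorem, some $y\in[l,u]\cap[x]$ equals the projection of $y-F(y)$ onto this box. If $F_i(y)>0$, then $y_i=\max\{l_i,\underline x_i\}$. By (a) we have $y_i\ne\underline x_i$, so $y_i=l_i$. Similarly, $F_i(y)<0$ gives $y_i=u_i$.

Assume (b), and let $y\in[x]$ with $y_k=\overline x_k$. For $\delta>0$ take $u=y+\delta e$, $l_k=y_k$, and $l_j=y_j-\delta$ for $j\ne k$. A solution $y^\delta\in[x]$ has $y^\delta_k=l_k<u_k$, so $F_k(y^\delta)\ge0$. Letting $\delta\to0$ gives $F_k(y)\ge0$. The lower faces are symmetric. □

**Remark 3.2.** By (2.2) with $y=\hat x$, a box $[\hat x-\rho d,\hat x+\rho d]\subseteq[z]$ satisfies (a) when $\rho>0$ and $\rho\ge\|F(\hat x)\|_\infty$. Only slopes centered at $\hat x$ enter here, so the choice $\rho=\omega$ recovers the enclosure and the identified component of [12, Theorem 3.3]. Conversely, Theorem 3.1 shows that the weak form of the sign condition (1.3) is necessary for an enclosure that is valid for all $l$ and $u$.

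The next theorem identifies a component without slope bounds. It also describes the step from an arbitrary larger pattern, which may contain wrong guesses.

**Theorem 3.3.** *Let Assumption 1.2 hold, and let $c$ and $g$ belong to a pattern $\pi$. Define*
$$\omega=g(\operatorname{median}\{l,u,c\}),\qquad r(\sigma)=\max\big(\{\omega,\epsilon\}\cup\{g_i(b):(i,b)\in\sigma\}\big).$$
*Let $(x,f)$ be an $\epsilon$-solution for a pattern $\sigma\supseteq\pi$, with successor $\sigma^+$.*

*(a) Every solution $y\in X_\pi$ of the MCP satisfies $g(y)\le\max\{\omega,\epsilon\}$.*

*(b) We have $g(x)\le r(\sigma)$ and $r(\sigma^+)\le r(\sigma)$. If $r(\sigma)>\max\{\omega,\epsilon\}$, then $r(\sigma^+)<r(\sigma)$.*

*(c) If $\omega>\epsilon$, then $c$ violates a bound $(k,b)$ with $g_k(b)=\omega$. For any such bound, $k$ is free in $\pi$, and every solution $y\in X_\pi$ of the MCP has $y_k=b$. If also $r(\sigma)=\omega$, then $(k,b)\in\sigma^+$.*

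*Proof.* The number $\omega$ is the largest value $g_i(b)$ over the bounds violated by $c$, and it is zero if there is none.

(a) Suppose $g_k(y_k)=g(y)>\epsilon$. By (1.3) and (1.1), either $y_k=l_k>c_k$ or $y_k=u_k<c_k$. Hence $g(y)\le\omega$.

(b) Write $r=r(\sigma)$. Since $x\in X_\pi$ and $\|f-F(x)\|_\infty\le\epsilon$, (1.3) gives

$$(x_k-c_k)f_k>0\quad\text{whenever } g_k(x_k)=g(x)>\epsilon. \tag{3.1}$$

Such an index has $f_k\ne0$, so it is fixed in $\sigma$. Therefore $g(x)\le r$.

Let $(i,l_i)\in\sigma^+$. If $c_i<l_i$, then $g_i(l_i)\le\omega$. Otherwise $x_i\le l_i\le c_i$, and so
$$g_i(l_i)\le g_i(x_i)\le r.$$
If $r>\epsilon$, the last inequality is strict. Indeed, equality would give $f_i<0$ by (3.1), contrary to (2.3). Upper bounds are symmetric, and both assertions on $r(\sigma^+)$ follow.

(c) The bound exists by the description of $\omega$. By symmetry let $b=l_k>c_k$. The index $k$ is free in $\pi$ because $c_k\notin[l_k,u_k]$. By (a) we have $g_k(y_k)\le g_k(l_k)$. Hence $y_k\le l_k$, and so $y_k=l_k$.

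If $r(\sigma)=\omega$, then (b) gives $x_k\le l_k$ in the same way. When $x_k<l_k$, the index $k$ is free in $\sigma$ and $f_k=0$. When $x_k=l_k$, (3.1) gives $f_k>0$. In both cases $(k,l_k)\in\sigma^+$. □

We now give three classes of functions to which the theorem applies.

**Proposition 3.4.** *Assumption 1.2 holds for every $\epsilon\ge0$ in each of the following cases.*

*(a) Assumption 1.1 holds, and either $[z]=R^n$, or $[z]=[\hat x-\rho d,\hat x+\rho d]$ with $\rho>0$ and $\rho\ge\|F(\hat x)\|_\infty$.*

*(b) $[z]=R^n$ and $F(x)=x-T(x)$, where $T$ is a contraction in the maximum norm.*

*(c) $[z]=R^n$ and $F$ is a continuous surjective M-function.*

*Proof.* Fix a pattern $\sigma$ with at least one free index, the other case being trivial. It suffices to find a solution $c$ of (1.2) and a gauge with

$$\operatorname{sign}(x_k-c_k)F_k(x)\ge g(x)\quad\text{for } x\in X_\sigma,\ g_k(x_k)=g(x)>0. \tag{3.2}$$

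Such an index $k$ is free, so $F_k(c)=0$.

(a) If $[z]=R^n$, first choose a box of the second form that is large enough to meet $X_\sigma$. By Remark 3.2, the free components of $F$, as functions of the free variables, satisfy condition (a) of Theorem 3.1 on the box. That theorem, applied with infinite bounds, yields $c$. With $g(x)=\|x-c\|_d$, (3.2) follows from (2.2).

(b) Banach's theorem in the free variables yields $c$. If $\kappa<1$ is the contraction constant, then $|T_k(x)-c_k|\le\kappa\|x-c\|_\infty$. Take $g(x)=(1-\kappa)\|x-c\|_\infty$.

(c) Let $G$ be the function formed by the free variables and components. It is a continuous surjective M-function. It is therefore bijective, and it is a homeomorphism by invariance of domain. The curve $p(s)=G^{-1}(se)$, $s\in R$, is continuous and nondecreasing, and $p(0)$ gives the free part of $c$.

Each $p_k$ increases strictly, since $s<s'$ and $p_k(s)=p_k(s')$ would give $s'=G_k(p(s'))\le G_k(p(s))=s$. For $s>0$, replacing all components of $p(s)$ except the $k$-th by those of $p(0)$ leaves $G_k$ at least $s$. By continuity of $G_k$, we get $p_k(s)\to\infty$ as $s\to\infty$. Likewise $p_k(s)\to-\infty$ as $s\to-\infty$.

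Define $g_k(p_k(s))=|s|$ for free $k$, and $g_i(\xi)=|\xi-c_i|$ for fixed $i$. If $g(x)=s>0$, the free part of $x$ lies between $p(-s)$ and $p(s)$. Thus $x_k=p_k(s)$ implies $F_k(x)\ge s$, and $x_k=p_k(-s)$ implies $F_k(x)\le-s$. This is (3.2). □

**Example 3.5.** Let $n\ge3$ and $F_i(x)=x_i+0.9\max_{j\ne i}x_j+q_i$ on $R^n$. Case (b) applies. Any slope bounds have $\gamma_{ii}\le1$ and $\gamma_{ij}\ge0.9$, so $\tilde Me<0$ and Assumption 1.1 fails.

## 4 Algorithm for Validated Solution

The rule (2.3) involves neither $c$ nor $g$. We can therefore iterate it without knowing which bound Theorem 3.3 singles out.

**Algorithm 4.1.** (Sign-Based Identification)

Step 0. (Initialization) Choose any pattern $\sigma^0$ and a tolerance $\epsilon\ge0$. Set $t:=0$.

Step 1. (Reduced System) Compute an $\epsilon$-solution $(x^t,f^t)$ for $\sigma^t$.

Step 2. (Stopping Test) If $x^t=\operatorname{median}\{l,u,x^t-f^t\}$, stop.

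Step 3. (New Pattern) Let $\sigma^{t+1}$ be the successor of $(x^t,f^t)$. Set $t:=t+1$ and return to Step 1.

A pair that passes the stopping test is an $\epsilon$-solution for its own successor. We may thus regard every run as infinite, with the final pair repeated. Put $N^*=\min\{N,2n-1\}$ if $\sigma^0=\emptyset$, and $N^*=N$ otherwise.

**Lemma 4.2.** *Let Assumption 1.2 hold with the tolerance $\epsilon$ of the algorithm. For every run there is a pattern $\pi$, with $c$, $g$ and $\omega$ as in Theorem 3.3, such that:*

- *$\omega\le\epsilon$, and $g(y)\le\epsilon$ for every solution $y\in[z]$ of the MCP;*
- *$\pi\subseteq\sigma^t$ and $g(x^t)\le\epsilon$ for all $t\ge N^*$.*

*Proof.* In stages $s=0,1,\dots$ we construct patterns $\pi_s$ such that

$$\pi_s\subseteq\sigma^t\text{ for all }t\ge s,\qquad X_{\pi_s}\text{ contains every solution in }[z]. \tag{4.1}$$

Start with $\pi_0=\emptyset$. At stage $s$, take $g$, $\omega$ and $r$ from Theorem 3.3 for $\pi_s$. By (4.1) and part (b), the sequence $r(\sigma^t)$, $t\ge s$, is nonincreasing. There are three cases.

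*Case 1: $r(\sigma^s)=\epsilon$.* The construction ends with $\pi=\pi_s$. Parts (a) and (b) give the assertions, for all $t\ge s$.

*Case 2: $r(\sigma^s)>\max\{\omega,\epsilon\}$.* Mark a bound $(i,b)\in\sigma^s$ with $g_i(b)=r(\sigma^s)$. By part (b), $r(\sigma^t)<g_i(b)$ for all $t>s$. Hence this bound belongs to no later pattern. Put $\pi_{s+1}=\pi_s$.

*Case 3: $r(\sigma^s)=\omega>\epsilon$.* Then $r(\sigma^t)=\omega$ for all $t\ge s$. Mark a bound $(k,b)$ given by part (c). It belongs to every $\sigma^t$ with $t>s$, and every solution $y\in[z]$ has $y_k=b$. Hence $\pi_{s+1}=\pi_s\cup\{(k,b)\}$ is a pattern satisfying (4.1).

No bound is marked twice. A bound marked at stage $s$ lies in $\sigma^s$ or $\sigma^{s+1}$, so a bound marked in Case 2 cannot be marked later. A bound marked in Case 3 stays in all later $\sigma^t$, which rules out a later mark in Case 2. It also stays in all later $\pi_s$, which rules out a later mark in Case 3. Consequently Case 1 occurs at some stage $s\le N$.

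If $\sigma^0=\emptyset$, stage 0 is in Case 1 or Case 3. In Case 3 the marked bound $(k,b)$ lies in all $\sigma^t$ with $t\ge1$. A second bound with index $k$ then occurs in no pattern of the run and is never marked. So at most $2n-1$ bounds are marked. □

**Theorem 4.3.** *Let Assumption 1.2 hold with $\epsilon=0$. Then MCP$(l,u,F)$ has exactly one solution $x^*$ in $[z]$. Algorithm 4.1 with $\epsilon=0$ stops at $x^*$ after at most $N^*+1$ reduced systems.*

*In particular, $n+1$ systems suffice from any initial pattern if each index has at most one bound, and $2n$ systems always suffice from the empty pattern.*

*Proof.* Take $\pi$ and $c$ from Lemma 4.2. Then $x^t=c$ for $t\ge N^*$, and every solution in $[z]$ equals $c$. Since $\omega=0$, we have $c\in[l,u]$. For indices free in $\pi$, $F_i(c)=0$. The bounds of $\pi$ belong to $\sigma^{N^*+1}$, the successor of $(c,F(c))$. By (2.3), the remaining components of $F(c)$ therefore have the signs required in (1.1). Thus $c$ is a solution, and the stopping test holds at $t=N^*$ at the latest. For $\epsilon=0$ that test is equivalent to (1.1), so an earlier stop also returns $c$. □

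When slope bounds are available, the same iteration sharpens the enclosure of [12]. The errors of the individual solves do not accumulate.

**Theorem 4.4.** *Let Assumption 1.1 hold on a box $[z]=[\hat x-\rho d,\hat x+\rho d]$ that meets $[l,u]$, where $\rho>0$ and $\rho\ge\|F(\hat x)\|_\infty$. Let $\nu=1$ if each index has at most one bound, and $\nu=2$ otherwise. Then $[z]$ contains exactly one solution $x^*$, and every run of Algorithm 4.1 with $\epsilon\ge0$ satisfies*

$$|x^t-x^*|\le2\epsilon d+2\rho B^{\lfloor t/\nu\rfloor}d\qquad\text{for all } t\ge0, \tag{4.2}$$

$$|x^t-x^*|\le2\epsilon d\qquad\text{for all } t\ge N^*. \tag{4.3}$$

*Proof.* By the proof of Proposition 3.4(a), Assumption 1.2 holds for every tolerance with $g(x)=\|x-c\|_d$. Theorem 4.3 gives existence and uniqueness. Lemma 4.2 and the triangle inequality give (4.3).

For (4.2), let $S_s$ consist of $(x^*,F(x^*))$ and the pairs $(x^t,f^t)$ with $t\ge s$. Let $w^s_i$ be the supremum of $|x_i-y_i|$ over $(x,f),(y,h)\in S_s$.

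Fix $i$, and take $(x,f),(y,h)\in S_{s+\nu}$ with $x_i>y_i$. We claim that some $(x',f')\in S_s$ satisfies

$$x'_i\ge x_i,\qquad f'_i\le0. \tag{4.4}$$

If $f_i\le0$, take $(x,f)$ itself. Otherwise $f_i>0$ and $x_i\in\{l_i,u_i\}$.

Suppose $x_i=u_i$. By (1.1), $(x,f)$ is not the solution pair. It is therefore an iterate with a number $t\ge s+\nu$ and $(i,u_i)\in\sigma^t$. By (2.3), iterate $t-1$ satisfies (4.4).

Suppose $x_i=l_i$. Then $y_i<l_i$, so $y=x^t$ for some $t\ge s+\nu$, and $i$ is free in $\sigma^t$. By (2.3), either $f_i^{t-1}<0$ or $x_i^{t-1}>l_i$. In the first case $i$ is fixed in $\sigma^{t-1}$, so in both cases $x_i^{t-1}\ge l_i$. If $f_i^{t-1}\le0$, iterate $t-1$ satisfies (4.4). If $f_i^{t-1}>0$, then $i$ is fixed in $\sigma^{t-1}$ and $x_i^{t-1}>l_i$, so $(i,u_i)\in\sigma^{t-1}$. The index $i$ then has two bounds, so $\nu=2$, and iterate $t-2$ satisfies (4.4). This proves the claim.

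By symmetry, some $(y',h')\in S_s$ has $y'_i\le y_i$ and $h'_i\ge0$. Then $F_i(x')-F_i(y')\le2\epsilon$, and (2.1) yields
$$\gamma_{ii}(x_i-y_i)\le\gamma_{ii}(x'_i-y'_i)\le2\epsilon+\sum_{j\ne i}\gamma_{ij}w_j^s.$$
Taking suprema and using $D^{-1}e=(I-B)d$, we obtain
$$w^{s+\nu}-2\epsilon d\le B(w^s-2\epsilon d).$$
Since $B\ge0$ and $w^0\le2\rho d$, induction gives $w^{m\nu}\le2\epsilon d+2\rho B^md$. Take $m=\lfloor t/\nu\rfloor$. □

**Remark 4.5.** (1) Assumption 1.2 concerns every pattern, whereas a single application of [12, Theorem 3.3] concerns one center. The proof of Lemma 4.2 uses (1.3) only for the at most $n+1$ distinct patterns $\pi_s$. Under Assumption 1.1, these are the patterns obtained by applying that theorem repeatedly with exact solves, one component at a time.

(2) Each stage before the last settles a bound permanently, but the algorithm does not report which one. With exact solves, the stopping test certifies the whole solution. With inexact solves, $\tilde M$ is needed only to evaluate (4.2) and (4.3).

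## 5 Optimality and Applications

### 5.1 Lower bounds

Let $[z]=R^n$. A *query* fixes any set of variables at any real values, not necessarily at bounds. Its *answer* is the point $x$ at which the remaining components of $F$ vanish, together with $f=F(x)$. Fixing all variables amounts to evaluating $F$.

A deterministic method chooses each query from $l$, $u$ and the previous answers. It *reaches the solution* when an answer has $x=x^*$. A method that outputs $x^*$ can reach it with one further query. Our adversary arguments are in the spirit of those for unique sink orientations in [16].

**Theorem 5.1.** *For every deterministic method and each case below, there is a Lipschitz function $F$ that satisfies Assumption 1.1 on $R^n$ and has the stated property.*

*(a) For $l=0$ and $u_i=\infty$, the first $n$ queries do not reach the solution. For any $\gamma>0$, this holds even if the constants $\gamma_{ii}=1$, $\gamma_{ij}=\gamma$ for $j<i$, and $\gamma_{ij}=0$ for $j>i$ are given to the method.*

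*(b) For $l=0$ and $u=e$, with no constants given, the first $2n-1$ queries do not reach the solution.*

*Proof.* (a) We take $F_i(x)=x_i-T_i(x_1,\dots,x_{i-1})$, so that $x_i^*=\max\{0,T_i(x_1^*,\dots,x_{i-1}^*)\}$. Initially all $T_i$ vanish. We define $T_t$ at query $t$, so that each of the first $t$ answers differs from $x^*$ within the first $t$ components.

At query $t$, the vector $p=(x_1^*,\dots,x_{t-1}^*)$ is already determined. Choose $\delta>0$ smaller than its maximum norm distance to the corresponding part of every earlier answer. Set
$$T_t(\xi)=a\max\{0,\,1-\|\xi-p\|_\infty/\delta\},\qquad 0<|a|\le\gamma\delta,$$
with $T_1=a$ when $t=1$. This preserves the earlier answers and the prescribed constants.

If the query leaves $x_t$ free, take $a<0$. If it fixes $x_t=v$, take $a>0$ with $a\ne v$. Suppose the new answer begins with $p$. Its $t$-th component is then $a\ne0=x_t^*$ in the first case, and $v\ne a=x_t^*$ in the second. This completes the induction.

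(b) We construct an ordering of the indices and, for each $j$, a continuous strictly increasing piecewise linear function $h_j$ with slope one outside a bounded interval. Let $a_j$ be its zero and $p_j=\operatorname{median}\{0,1,a_j\}$. All answers will obey the rule

$$f_j=\begin{cases}h_j(x_j)&\text{if } x_i=p_i\text{ for all } i\text{ preceding } j,\\ x_j+1&\text{otherwise.}\end{cases} \tag{5.1}$$

The positions of the ordering are opened one after another. Each query is charged to one position, and its answer will differ from $p$ at that position or an earlier one. An index that is not yet placed is answered by $f_j=x_j+1$. This agrees with (5.1), because the index will either be placed after the charged position or receive $h_j(\xi)=\xi+1$.

A query that the rules below do not charge to an existing position opens a new position and is charged to it. There are two types.

*Type 1: the query fixes an unplaced index $j$ at a value $v$.* Place $j$ in the new position. Prescribe $h_j(v)=-1$ if $v<1$, and $h_j(v)=1$ if $v\ge1$. This suffices to answer the query. Charge the next query to the same position, and choose $a_j$ on seeing it:

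- If that query leaves $j$ free, take $a_j=2$ when $v<1$, and $a_j=-1$ when $v\ge1$.
- If it fixes $x_j=v'$, take $a_j\in(0,1)\setminus\{v'\}$, with $a_j>v$ when $v<1$.

In each case a suitable $h_j$ exists, and $p_j\ne v$. If the second answer agrees with $p$ before $j$, then its $j$-th component is either $a_j\notin[0,1]$ or $v'\ne p_j$. So both answers differ from $p$ as required.

*Type 2: the query leaves all unplaced indices free.* Assign the function $\xi+1$ to the new position, so that the component of $p$ there is $0$, but leave the position vacant. All unplaced components of the answer equal $-1$. The answer thus differs from $p$ at this position, whichever index fills it later.

While the position is vacant, examine each new query first as follows.

- If it fixes all unplaced indices at $0$, then its answer agrees with $p$ at the vacant position, whichever index fills it. Rule (5.1) can therefore be applied to later positions. The query completes a pending position of Type 1, or opens one if none is pending.
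- Otherwise, fill the vacancy with an unplaced index that the query does not fix at $0$, and charge the query there. This component of the answer is nonzero, so all later positions use the second line of (5.1). A pending position of Type 1 waits for the following query.

There is never more than one vacancy. As soon as only one unplaced index remains while a position is vacant, put that index there. The construction ends when all indices are placed and no position of Type 1 is pending. Every position has then been charged with two queries, except possibly one vacancy filled by the last rule, which has one. Hence at least $2n-1$ queries have been answered, all with $x\ne p$.

It remains to realize these finitely many answers. Choose a Lipschitz function $\chi_j$ of the variables preceding $j$, with values in $[0,1]$. Let it equal $1$ at $p$ and $0$ at every answer that differs from $p$ in these variables. For the first index, take $\chi_j=1$. Set
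$$F_j(x)=\chi_j(x)h_j(x_j)+(1-\chi_j(x))(x_j+1).$$
This function reproduces all answers. Its diagonal difference quotients lie between positive constants. Its off-diagonal quotients are bounded, because $h_j(\xi)-\xi$ is bounded. In the constructed ordering, $\tilde M$ can be taken triangular with positive diagonal, so it is an M-matrix. Finally, $F_j(p)=h_j(p_j)$ shows that $p$ satisfies (1.1), and the solution is unique by Theorem 4.3. □

With known constants and exact solves, the elimination of [12] reaches the solution within $n+1$ queries, also for two-sided bounds. Theorems 4.3 and 5.1 thus determine the worst-case cost of not knowing the constants in this model. The optimal count stays $n+1$ for one-sided problems, and it becomes exactly $2n$ for two-sided problems.

### 5.2 Application to linear complementarity problem

Let $F(x)=Mx+q$, $l=0$ and $u_i=\infty$. With exact solves, rule (2.3) fixes the indices with $x_i\le(Mx+q)_i$. This is the Newton-min method.

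**Corollary 5.2.** *If $M$ is an H-matrix with positive diagonal, then for every $q$ and every starting point, the Newton-min method reaches the solution after at most $n+1$ linear systems.*

*Proof.* Assumption 1.1 holds on $R^n$ with $\tilde M=\langle M\rangle$. Apply Proposition 3.4(a) and Theorem 4.3. □

The dominance threshold cannot be raised, as the cyclic example of Ben Gharbia and Gilbert [3] shows. Take $n=3$ and $F_i(x)=x_i+\alpha x_{i-1}+1$, with indices modulo 3. For $0\le\alpha<1$ the corollary applies. For every $\alpha>1$ the matrix is a P-matrix, yet the iteration cycles through $(-1,0,0)^T$, $(0,-1,0)^T$ and $(0,0,-1)^T$.

### 5.3 Application to obstacle problem

Consider a finite connected grid with $n$ interior nodes and a nonempty set of boundary nodes, on which $x_j=0$. For $1<p<\infty$, the discrete $p$-Laplacian with load $q$ is
$$F_i(x)=\sum_{j\sim i}\operatorname{sign}(x_i-x_j)|x_i-x_j|^{p-1}-q_i,$$
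where the sum runs over the neighbors of $i$. It is the gradient of a convex function of superlinear growth, so it is surjective. Also, $F_i$ is nonincreasing in $x_j$ for $j\ne i$.

If $\max_i(x_i-y_i)>0$, some maximizing node $i$ has a neighbor that is not maximizing, and then $F_i(x)>F_i(y)$. Hence $F$ is an M-function. By Proposition 3.4(c) and Theorem 4.3, Algorithm 4.1 with exact solves and $\sigma^0=\emptyset$ solves the problem with two obstacles $l<u$ within $2n$ systems.

Here Assumption 1.1 is generally unavailable on $R^n$. For $p>2$ the diagonal derivatives vanish at $x=0$. For $p<2$ the off-diagonal quotients of adjacent interior nodes are unbounded.

### 5.4 Concluding remarks

The slope bounds in [12] serve both to select the component to be eliminated and to measure the error. Under Assumption 1.2, the sign rule (2.3) makes the first use unnecessary, and Theorem 4.4 retains the second. Our counts are worst-case numbers of reduced systems and do not include the work inside a nonlinear solve. When the constants are known, elimination can still need fewer systems, for instance if few bounds are active. The lower bounds concern deterministic methods only.
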